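# When Collapse Is the Optimum of a Non-Saturating GAN — Bounded Steepness on Narrow Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator of bounded steepness must mix the modes that it covers. We show that the objective of the Non-Saturating GAN (NSGAN), with an optimal discriminator, can prefer to give the modes up. The data are $N$ equally weighted Gaussians of small bandwidth $h$ and minimum separation $\Delta$, and steepness is measured by the Lipschitz constant. Below steepness $\Delta^3/(220h^2\sqrt{2\log N})$, every generator that scores as well as a single Gaussian puts almost all its mass on one mode. For fixed modes, a fixed latent dimension at least the data dimension, and steepness at most $\lambda/h^2$, we identify the exact limit of the optimal loss as $h\to0$. The limit shows that the collapse threshold above has the right order for every such dataset. It also shows that reverse KL never loses a mode at this scale. For the eight vertices of a cube we solve the limit problem: as $\lambda$ decreases through three explicit values, the optimum keeps eight, four, two and then one mode.

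## 1 Introduction

Two failures recur when Generative Adversarial Networks (GANs) are fitted to multimodal data. Samples may land between the modes (*mode mixture*), or some modes may receive no samples (*mode collapse*).

Anonymous (n.d.), hereafter [3P], divide NSGAN training into fitting, refining and collapsing. They relate mixture to the *steepness* of the generator. Their Theorem 4.1 gives exponential steepness for an exact fit in one dimension. Their Theorem 4.4 bounds mixture from below for one-dimensional generators of limited steepness that give each mode its correct weight. They attribute collapse to overfitting of the discriminator, and respond by stopping early.

Isoperimetric bounds on mixture are also known in higher dimensions (Tanielian et al., 2020; Salmona et al., 2022; Issenhuth et al., 2023). They do not determine which weights the training objective selects. Appendix A discusses these and other works.

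We determine the selected weights for narrow modes. The answer limits what any improvement to NSGAN training can achieve: below a steepness of order $h^{-2}$, the global optimum is collapsed even with a perfect discriminator.

### 1.1 Motivation

A generator with Lipschitz constant $L$ that shares its mass between two modes leaves a fraction of order $\Delta/L$ between them. NSGAN charges each such sample about $\Delta^2/h^2$, so the interface costs about $\Delta^3/(Lh^2)$. The cost of abandoning a mode stays bounded as $h\to0$. The two costs compete when $\lambda=Lh^2$ is of order $\Delta^3$.

Table 1 gives the outcome for the eight-mode mixture of [3P]. Their Figure 1 shows the same sequence of mode counts during training.

*Table 1: Optimal weights on $\{\pm1\}^3$ as $h\to0$ (theorem 5.1; thresholds rounded).*

| $\lambda=Lh^2$ | Weights are uniform on | Modes kept |
|---|---|---|
| above $1.017$ | the cube | 8 |
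| between $0.731$ and $1.017$ | a square face | 4 |
| between $0.578$ and $0.731$ | an edge | 2 |
| below $0.578$ | a vertex | 1 |

### 1.2 Our Contributions

**A lower bound that forces collapse.** Section 3 treats well-separated modes at a fixed bandwidth. The bound covers every architecture and latent dimension.

**The exact price of mixture as $h\to0$.** Section 4 gives matching lower and upper bounds for fixed modes and latent dimension. It locates the collapse threshold within a factor of six. It also characterizes the divergences of growth $u\log u$ that collapse.

**A solved example.** Section 5 proves Table 1, and shows that its first threshold holds for cubes of every dimension.

## 2 Preparatory Work

This section fixes the setting. Proofs are collected in appendix B.

### 2.1 Which Data and Which Generators?

Fix distinct modes $x_1,\dots,x_N\in\mathbb R^n$, with $N\ge2$, and put
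$$\Delta=\min_{i\ne j}\|x_i-x_j\|,\qquad r(x)=\min_i\|x-x_i\|,\qquad b_N=\sqrt{2\log N}.$$
The data density is the continuous data augmentation of [3P], normalized to have mass one:
$$p(x)=\frac1N\sum_{i=1}^N(\pi h^2)^{-n/2}e^{-\|x-x_i\|^2/h^2}.$$

The latent vector $Z$ has the standard Gaussian law $\gamma$ on $\mathbb R^m$, with density $\varphi$. A generator is a Lipschitz map $g:\mathbb R^m\to\mathbb R^n$. Its *weight* $w_i(g)$ is the probability that $x_i$ is the mode nearest to $g(Z)$, with ties broken by index.

We measure steepness by $\operatorname{Lip}(g)$. The quantity $\mathcal S(g)$ of [3P], the supremum of the absolute Jacobian entries, satisfies $\mathcal S(g)\le\operatorname{Lip}(g)\le\sqrt{mn}\,\mathcal S(g)$.

### 2.2 What Does NSGAN Minimize?

**Definition 2.1.** *A continuous convex function $F$ on $[0,\infty)$ with $F(1)=0$ is admissible if $F(u)/(u\log u)\to a\in(0,\infty)$ as $u\to\infty$. For a generator whose output has density $q$, and for a probability vector $w$, set*
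$$D_h(g)=\int p\,F(q/p),\qquad D(w)=\frac1N\sum_iF(Nw_i).$$
*If $g(Z)$ has no density, set $D_h(g)=\infty$.*

NSGAN corresponds to
$$F(u)=(1+u)\log(1+u)-2\log2,\qquad a=1.$$
Indeed, $F'(q/p)=1-\log d^*$ for the optimal discriminator $d^*=p/(p+q)$. The generator update therefore follows the gradient of $D_h$ (Shannon et al., 2020; Yi et al., 2023; [3P], Appendix B). Reverse KL corresponds to $F(u)=u\log u$.

## 3 The First Result — Collapsing at Fixed Bandwidth

For NSGAN, the loss of a single-mode weight vector is
$$D_\star=(1+1/N)\log(1+N)-2\log2.$$
If $m\ge n$, the affine generator $g_\star(z)=x_1+(h/\sqrt2)(z_1,\dots,z_n)$ has $q/p\le N$. Convexity then gives $D_h(g_\star)\le D_\star$.

**Theorem 3.1.** *Consider NSGAN, with any latent dimension. Suppose that $\Delta^2\ge64h^2(2+\log(N+1))$ and*
$$\operatorname{Lip}(g)\le\frac{\Delta^3}{220\,b_Nh^2}.$$
*Then*
$$D_h(g)\ \ge\ D_\star+\Big(1-\max_iw_i(g)\Big)-(N+1)\,2^n e^{-\Delta^2/(64h^2)}.$$

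Any such generator that performs as well as $g_\star$ has one weight exponentially close to $1$. In this range, a stopping rule can preserve more diversity only by returning a generator that the objective ranks below $g_\star$.

## 4 The Second Result — Pricing Mode Mixture

### 4.1 The Limit Problem

The cost of travelling between two modes is
$$c_{ij}=\inf\Big\{\int_\Gamma r^2\,ds:\ \Gamma\text{ is a rectifiable curve from }x_i\text{ to }x_j\Big\}.$$
Let $(A_i)$ be a partition of $\mathbb R^m$ into sets of locally finite perimeter, with reduced boundaries $\partial^*A_i$. Its interfaces have Gaussian areas
$$\sigma_{ij}=\int_{\partial^*A_i\cap\partial^*A_j}\varphi\,d\mathcal H^{m-1}.$$

**Definition 4.1.** *The price of the weights $w$ and their energy are*
$$P(w)=\inf\Big\{\sum_{i<j}c_{ij}\sigma_{ij}:\ \gamma(A_i)=w_i\text{ for all }i\Big\},\qquad \mathcal E_\lambda(w)=D(w)+\frac a\lambda P(w).$$

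**Theorem 4.1.** *Fix the modes, an admissible $F$, a latent dimension $m\ge n$ and $\lambda>0$. Then*
$$\lim_{h\to0}\ \inf_{\operatorname{Lip}(g)\le\lambda/h^2}D_h(g)=\min_w\mathcal E_\lambda(w).$$
*If generators $g_h$ obey the constraint and attain the infimum up to $o(1)$, then every limit point of $w(g_h)$ minimizes $\mathcal E_\lambda$.*

In particular, steepness $\lambda/h^2$ already gives limiting loss $O(1/\lambda)$. We keep $m\ge n$ fixed from now on.

### 4.2 Where Is the Threshold?

**Theorem 4.2.** *For NSGAN and any set of modes, there is a number $\lambda_c$ with*
$$\frac{\Delta^3}{24\,b_N}\le\lambda_c\le\frac{\Delta^3}{4\,b_N}$$
*such that the following holds. For $\lambda<\lambda_c$, the minimizers of $\mathcal E_\lambda$ are exactly the single-mode vectors. For $\lambda>\lambda_c$, no single-mode vector is a minimizer.*

The steepness range of theorem 3.1 can thus be enlarged by at most an absolute factor, whatever the arrangement of the modes.

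### 4.3 Which Divergences Collapse?

**Theorem 4.3.** *Let $F$ be admissible, and put*
$$B=\limsup_{u\downarrow0}\frac{F(0)-F(u)}{u\sqrt{\log(1/u)}}.$$
*If $B<\infty$, then for all small $\lambda$ the minimizers of $\mathcal E_\lambda$ are exactly the single-mode vectors. If $B=\infty$, then for every $\lambda>0$ each minimizer gives positive weight to every mode.*

NSGAN has $B=0$, whereas reverse KL has $B=\infty$. The Jensen–Shannon divergence has $a=0$. The construction in appendix B.4 drives it to zero for every $\lambda$, so its optimal weights tend to uniform. Of these three objectives, only NSGAN loses modes in this limit.

## 5 The Third Result — Halving on the Cube

Let the modes be $\{\pm1\}^n$. For NSGAN, the uniform law on a face of codimension $j$ has loss
$$\Phi_j=(1+2^{-j})\log(1+2^j)-2\log2.$$
Put $\kappa_j=\Phi_j-\Phi_{j-1}$ and $\lambda_j=2/(3\sqrt{2\pi}\,\kappa_j)$. Numerically,
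$$(\kappa_1,\kappa_2,\kappa_3)\approx(0.2616,\,0.3639,\,0.4601),\qquad(\lambda_1,\lambda_2,\lambda_3)\approx(1.017,\,0.731,\,0.578).$$

**Theorem 5.1.** *Consider NSGAN on $\{\pm1\}^n$, with $m\ge n$.*

1. *For every $n$, the uniform law is the unique minimizer of $\mathcal E_\lambda$ if $\lambda>\lambda_1$. It is not a minimizer if $\lambda<\lambda_1$.*
2. *Let $n=3$, $\lambda_0=\infty$ and $\lambda_4=0$. If $\lambda_{j+1}<\lambda<\lambda_j$ with $0\le j\le3$, the minimizers are exactly the uniform laws on faces of codimension $j$.*

The competitors are all Lipschitz generators within the budget, and no product structure is imposed. In part 2, unequal positive weights and supports of three, five, six or seven modes are all strictly suboptimal.

## 6 Conclusion

On narrow Gaussian mixtures, the NSGAN objective trades mixture against collapse at steepness of order $h^{-2}$. Below the threshold, better optimization cannot restore diversity. One must allow steeper generators, widen the modes, change the objective, or stop short of the optimum. Appendix C describes the limits of these results.

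## References

L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

Anonymous [3P]. Magnifying the three phases of GAN training — fitting, refining and collapsing. Manuscript under review, n.d.

M. Arjovsky and L. Bottou. Towards principled methods for training generative adversarial networks. *ICLR*, 2017.

S. Baldo. Minimal interface criterion for phase transitions in mixtures of Cahn–Hilliard fluids. *Ann. Inst. H. Poincaré C*, 7, 1990.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30, 1975.

A. Braides, S. Conti, and A. Garroni. Density of polyhedral partitions. *Calc. Var. PDE*, 56, 2017.

M. Cohen, B. Fasy, G. Miller, A. Nayyeri, D. Sheehy, and A. Velingker. Approximating nearest neighbor distances. arXiv:1502.08048, 2015.

S. Durr, Y. Mroueh, Y. Tu, and S. Wang. Effective dynamics of generative adversarial networks. arXiv:2212.04580, 2022.

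T. Issenhuth, U. Tanielian, J. Mary, and D. Picard. Unveiling the latent space geometry of push-forward generative models. *ICML*, 2023.

M. Khayatkhoei, M. Singh, and A. Elgammal. Disconnected manifold learning for generative adversarial networks. *NeurIPS*, 2018.

C. T. Li and F. Farnia. Mode-seeking divergences: theory and applications to GANs. *AISTATS*, 2023.

L. Modica. The gradient theory of phase transitions and the minimal interface criterion. *Arch. Rational Mech. Anal.*, 98, 1987.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

M. Shannon et al. Non-saturating GAN training as divergence minimization. arXiv:2010.08029, 2020.

V. Sudakov and B. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.*, 9, 1978.

R. Sun, T. Fang, and A. Schwing. Towards a better global loss landscape of GANs. *NeurIPS*, 2020.

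E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

U. Tanielian, T. Issenhuth, E. Dohmatob, and J. Mary. Learning disconnected manifolds: a no GAN's land. *ICML*, 2020.

M. Yi, Z. Zhu, and S. Liu. MonoFlow: rethinking divergence GANs via the perspective of Wasserstein gradient flows. *ICML*, 2023.

## A Additional Literature Review

**Lipschitz generators.** Khayatkhoei et al. (2018) described the tension between covering disconnected data and avoiding the gaps. Tanielian et al. (2020) quantified it through Gaussian isoperimetry. The closest work is that of Salmona et al. (2022), whose lower bound on reverse KL for two Gaussians depends on how the generator splits its mass. Issenhuth et al. (2023) related the precision of balanced generators to Gaussian multi-bubbles. Tam et al. (2026) combine isoperimetry with the coarea formula, as we do in appendix B.2. To our knowledge, the exact limiting loss, the collapse threshold and the optimal weights are new.

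**Explanations of collapse.** Arjovsky & Bottou (2017) observed that the non-saturating update penalizes unrealistic samples much more than missing modes. Shannon et al. (2020) compared divergences through their tails. Li & Farnia (2023) studied mode seeking for unimodal model distributions. Other work derives collapse from bad basins (Sun et al., 2020) or training dynamics (Durr et al., 2022). Our model class contains generators that cover every mode, and collapse occurs at the global optimum.

**Phase transitions.** The passage to a weighted perimeter follows Modica (1987) and Baldo (1990). Here it must accommodate a hard Lipschitz constraint and an objective that depends on the output density. The cost $c_{ij}$ is a variant of the nearest neighbor metric of Cohen et al. (2015).

## B Proofs of the Theorems

### B.1 The Gaussian Profile

Let $\zeta$ be a standard normal variable. Put $I(v)=\mathbb E[\zeta\mathbf 1_{\zeta>t}]$, where $\mathbb P(\zeta>t)=v$. The Gaussian isoperimetric inequality says that a set of measure $v$ has Gaussian perimeter at least $I(v)$, with equality for half-spaces (Borell, 1975; Sudakov & Tsirelson, 1978).

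The function $I$ is symmetric about $1/2$, vanishes at $0$ and $1$, and satisfies $I''=-1/I\le-\sqrt{2\pi}$. Hence
$$I(v)\ge v(1-v),\qquad I(\tfrac12-s)\le0.399-1.25s^2.\tag{1}$$
We also use the standard bound $I(v)\le v\sqrt{2\log(1/v)}$, whose two sides are asymptotic as $v\to0$.

Let $\psi(v)=(v+1/N)\log(1+Nv)$. For NSGAN, $D(w)=\sum_i\psi(w_i)-2\log2$ and $D_\star=\psi(1)-2\log2$.

**Lemma B.1.** *For $0\le v\le1$, we have $\psi(v)+b_NI(v)\ge v\,\psi(1)$.*

*Proof.* We have
$$I(v)\le b_Nv+\mathbb E(\zeta-b_N)_+\le b_Nv+\frac1{N\sqrt{2\pi}}<b_N\Big(v+\frac1N\Big).$$
Since $\psi''=1/(v+1/N)$, the function $\psi+b_NI$ is concave. It therefore lies above its chord. ∎

### B.2 Collapse at Fixed Bandwidth (Theorem 3.1)

Let $L$ be the assumed bound on $\operatorname{Lip}(g)$. We may suppose that $g(Z)$ has a density. Put
$$v_i(t)=\mathbb P(\|g(Z)-x_i\|<t),\qquad v_i^0=v_i(\Delta/4),\qquad s=1-\sum_iv_i^0.$$
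Let $O=\{r\ge\Delta/4\}$ and $M=\int_Or^2q$. For $\xi\sim\mathcal N(0,\tfrac{h^2}2I_n)$, set
$$\varepsilon=\mathbb E\big[e^{\|\xi\|^2/(2h^2)}\mathbf 1_{\|\xi\|\ge\Delta/4}\big]\le e^{-\Delta^2/(64h^2)}\,\mathbb Ee^{3\|\xi\|^2/(4h^2)}=2^ne^{-\Delta^2/(64h^2)}.$$

**Splitting the loss.** The ball $B(x_i,\Delta/4)$ has $p$-mass at most $1/N+\varepsilon$. The function $y\mapsto(y+v)\log(1+v/y)$ is nonincreasing, with derivative at least $-v/y$. By Jensen's inequality, the ball thus contributes at least $\psi(v_i^0)-N\varepsilon v_i^0$ to $\int(p+q)\log(1+q/p)$.

On $O$, use $(1+u)\log(1+u)\ge uy-e^y$ with $y=r^2/(2h^2)$, and note that $\int_Ope^y\le\varepsilon$. Adding the contributions gives
$$D_h(g)+2\log2\ge\sum_i\psi(v_i^0)+\frac M{2h^2}-(N+1)\varepsilon.\tag{2}$$

**Two bounds on $M$.** First, $M\ge\Delta^2s/16$. Second, the shells $\Delta/4<\|x-x_i\|<\Delta/2$ are disjoint, and $r(x)=\|x-x_i\|$ on the $i$th shell. The coarea formula and isoperimetry, applied to the $L$-Lipschitz functions $\|g-x_i\|$, give
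$$LM\ge\int_{\Delta/4}^{\Delta/2}t^2\sum_iI(v_i(t))\,dt.$$
So for some $t$ in this interval, the numbers $v_i=v_i(t)$ satisfy $LM\ge\frac{7\Delta^3}{192}\sum_iI(v_i)$. Averaging the two bounds and using $7\cdot220/768>2$ yields
$$\frac M{2h^2}\ge\frac{\Delta^2s}{64h^2}+2b_N\sum_iI(v_i).\tag{3}$$

**Conclusion.** Let $\Lambda=1+\log(N+1)$, so that $\psi'\le\Lambda$ on $[0,1]$. Let $V=\sum_iv_i\in[1-s,1]$. By lemma B.1,
$$\sum_i\psi(v_i^0)+b_N\sum_iI(v_i)\ge V\psi(1)-\Lambda(V-1+s)\ge\psi(1)-\Lambda s.$$
By (1), $b_N\ge1$ and $v_i\le w_i(g)$,
$$b_N\sum_iI(v_i)\ge\sum_iv_i(1-v_i)\ge1-s-\max_iw_i(g).$$
Insert these two inequalities into (2) and (3). The total coefficient of $s$ is $\Delta^2/(64h^2)-\Lambda-1\ge0$, which proves the theorem. ∎

### B.3 The Lower Bound in Theorem 4.1

Take a sequence $h\to0$ along which $\operatorname{Lip}(g_h)\le\lambda/h^2$, $w(g_h)\to w$, and $D_h(g_h)$ has a finite limit. We show that this limit is at least $\mathcal E_\lambda(w)$.

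**Splitting the loss.** Fix small $\delta,\eta>0$. Let $B_i=B(x_i,\delta)$ and $O=\{r\ge\delta\}$. Admissibility gives $F(u)\ge(1-\eta)a\,u\log u-C$ for all $u\ge0$. On $O$, use $u\log u\ge uy-e^y$ with $y=(1-\eta)r^2/h^2$. Since $r(x)\le\|x-x_i\|$ for every $i$, we have $\int_Ope^y\to0$. Jensen's inequality on the balls then gives
$$D_h(g_h)\ge\sum_ip(B_i)F\Big(\frac{q(B_i)}{p(B_i)}\Big)+\frac{a(1-\eta)^2}{h^2}\int_Or^2q-o(1).\tag{4}$$
The sum is bounded below, so $\int_Or^2q$ is at most a constant times $h^2$. Hence $q(O)\to0$ and $q(B_i)\to w_i$, and the sum tends to $D(w)$.

**A truncated metric.** Choose a continuous $\omega$ with $0\le\omega\le r^2$ that vanishes on $\{r\le\delta\}$ and equals $r^2$ on $\{r\ge2\delta\}$. Let $d(x,y)=\inf_\Gamma\int_\Gamma\omega\,ds$, over curves from $x$ to $y$.

Follow a curve from $x_i$ to $x_j$. Whenever it reaches a ball $\overline B(x_k,2\delta)$, replace its portion up to the last exit by segments through $x_k$. This shows that
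$$c_{ij}-\tfrac{16}3N\delta^3\le d(x_i,x_j)\le c_{ij}.\tag{5}$$

**A limiting partition.** Put $f_i=\min\{d(x_i,\cdot),\max_{j,k}c_{jk}\}$ and $f=(f_1,\dots,f_N)$. Almost everywhere,
$$\|\nabla(f_i\circ g_h)\|\le\lambda h^{-2}\omega(g_h).$$
The measures $\mu_h=\lambda h^{-2}\omega(g_h)\gamma$ have bounded mass. By compactness in $BV_{\rm loc}$, along a subsequence $f\circ g_h$ converges almost everywhere to some $v\in BV_{\rm loc}$, and $\mu_h$ converges vaguely to some $\mu$.

The map $f$ is constant on each $B_j$, and these constants are distinct by (5). Since $q(O)\to0$, the sets $A_j=\{v=f(x_j)\}$ form a partition of locally finite perimeter with $\gamma(A_j)=w_j$.

Lower semicontinuity of variation gives $\mu\ge\varphi\,|Dv_i|$ for every $i$. On the interface between $A_i$ and $A_j$, the function $v_i$ jumps by $d(x_i,x_j)$. Up to $\mathcal H^{m-1}$-null sets, the interfaces are disjoint and make up the reduced boundaries (Ambrosio et al., 2000, Theorem 4.17). Therefore
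$$\liminf\mu_h(\mathbb R^m)\ge\sum_{i<j}d(x_i,x_j)\sigma_{ij}\ge P(w)\min_{i\ne j}\frac{d(x_i,x_j)}{c_{ij}}.$$
Now use $\int_Or^2q\ge\int\omega q$ in (4), and let $\delta,\eta\to0$. ∎

### B.4 The Construction in Theorem 4.1

We show that $\limsup_{h\to0}\inf_gD_h(g)\le\mathcal E_\lambda(w)$ for every $w$. Note that $P(w)<\infty$, by a partition into slabs. The argument also allows $a=0$. Fix $\eta>0$.

**Step 1: polyhedral partitions.** We use the following theorem of Braides et al. (2017). Let $u$ be a finite-valued map on $\mathbb R^m$ with $|Du|(\mathbb R^m)<\infty$. Then there are maps $u_k\to u$ in $L^1_{\rm loc}$, with values in the same finite set, whose jump sets are finite unions of $(m-1)$-simplices. Moreover, $|D(u\circ\chi_k)-Du_k|(\mathbb R^m)\to0$ for some $C^1$ diffeomorphisms $\chi_k$ that converge to the identity in $W^{1,\infty}$.

Take a nearly optimal partition for $P(w)$. Assign the exterior of a large ball to $A_1$, label the cells by the standard basis vectors, and apply the theorem. The weights and the areas $\sigma_{ij}$ change arbitrarily little.

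It thus suffices to attain $D(w)+\frac a\lambda\sum_{i<j}c_{ij}\sigma_{ij}$ when the jump set $\Sigma$ is a finite simplicial complex and each $(m-1)$-face separates two cells. Let $K$ be the $(m-2)$-skeleton, which is empty if $m=1$.

**Step 2: crossing the interfaces.** For $i<j$, choose a unit-speed curve $\Gamma_{ij}$ from $x_i$ to $x_j$, starting at time $0$, with $\int_{\Gamma_{ij}}r^2ds\le c_{ij}+\eta$. Extend it constantly to all of $\mathbb R$. Fix a closed ball containing these curves, and let $R$ exceed its diameter and all their lengths.

Put $\ell=\lambda/h^2-1$ and $\Omega=\{\operatorname{dist}(\cdot,K)\ge\ell^{-3/4}\}$. For small $h$, each ball of radius $3R/\ell$ centred in $\Omega$ misses $K$ and meets at most one face. Define $G$ on $\Omega$ as follows.

- Within distance $R/\ell$ of a face between $A_i$ and $A_j$, put $G=\Gamma_{ij}(\ell t)$. Here $t$ is the signed distance to the face, positive in $A_j$.
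- Elsewhere in $A_i$, put $G=x_i$.

Two points of $\Omega$ at distance at most $R/\ell$ obey one common $\ell$-Lipschitz formula. Any two values of $G$ differ by at most $R$. So $G$ is $\ell$-Lipschitz on $\Omega$.

Kirszbraun's theorem extends $G$ to $\mathbb R^m$ with the same constant, and we project the extension onto the fixed ball. Since $\gamma(\Omega^c)=O(\ell^{-3/2})$, integrating across the faces gives
$$\limsup_{h\to0}h^{-2}\,\mathbb E\,r(G(Z))^2\le\frac1\lambda\sum_{i<j}(c_{ij}+\eta)\sigma_{ij}.\tag{6}$$

Mollify $G$ at scale $h^3$, so that its second derivatives are $O(h^{-5})$. Then interpolate on a standard triangulation of mesh $h^6$. The result $\tilde G$ is piecewise affine, with
$$\operatorname{Lip}(\tilde G)\le\ell+O(h),\qquad\|\tilde G-G\|_\infty=O(h).$$
It equals $x_i$ on $A_i\setminus U$, where $U$ lies in a fixed cube and $\gamma(U)=O(h^2)$.

**Step 3: filling the modes.** Let $\rho_1(y)=\pi^{-1/2}e^{-y^2}$ and $\rho=\rho_1^{\otimes n}$. Choose a step probability density $\beta\le2\rho_1$ that is positive exactly on a bounded interval and close to $\rho_1$ in $L^1$. Extend its quantile function from $[0,1]$ to an even $2$-periodic function $S$. This function is piecewise linear, with nonzero slopes. For an integer $k\ge1$, set
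$$T(z)=(S(kz_1),\dots,S(kz_n)).$$

Let $f_i$ be the density of the image of $\gamma|_{A_i}$ under $T$. On every cube of the grid $\mathbb Z^m/k$, the map $T$ sends the uniform law to $\beta^{\otimes n}$. Approximating $\varphi\mathbf 1_{A_i}$ by its averages on these cubes shows that $f_i\to w_i\beta^{\otimes n}$ in $L^1$ as $k\to\infty$.

The upper Riemann sums of the one-dimensional Gaussian density at mesh $1/k$ are at most $2$, so $f_i\le2^n\beta^{\otimes n}\le4^n\rho$. By bounded convergence, we can fix $\beta$ and $k$, independently of $h$, such that
$$\frac1N\sum_i\int\rho\,F(Nf_i/\rho)\le D(w)+\eta.\tag{7}$$

**Step 4: the generator.** Put $g=\tilde G+\theta hT$, with $\theta\in[1,1+h]$ to be chosen. For small $h$, $\operatorname{Lip}(g)\le\lambda/h^2$.

On the cube containing $U$, the map $g$ is affine on at most $h^{-C}$ pieces, which do not depend on $\theta$. On each piece, the determinant of its derivative in the first $n$ variables is a polynomial of degree $n$ in $\theta$. Its leading coefficient has modulus at least a constant times $h^n$.

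Choose $\theta$ at distance at least $h^{C+2}$ from all complex roots of these polynomials. This is possible because the excluded length is at most $2nh^2<h$. All the determinants then have modulus at least a fixed power of $h$. By change of variables in the first $n$ coordinates, the image of $\gamma|_U$ has a density $q_1\le h^{-C'}$.

**Step 5: the loss.** Let $q_0$ be the density of the image of $\gamma|_{U^c}$. In the coordinate $y=(x-x_i)/h$, its $i$th component is uniformly bounded, has uniformly bounded support, and converges to $f_i$ in $L^1$. The rescaled data density converges locally uniformly to $\rho/N$. So $q_0/p\le M$ for a constant $M\ge1$, and $\int pF(q_0/p)$ converges to the left side of (7).

For $0\le u\le M$ and $v\ge0$, convexity and the growth of $F$ give
$$F(u+v)-F(u)\le F(M+v)-F(M)\le(a+\eta)v\log(1+v)+C''v.$$
Also $p\ge N^{-1}(\pi h^2)^{-n/2}e^{-r^2/h^2}$, so $\log(1+q_1/p)\le r^2/h^2+O(\log(1/h))$. Since $\int q_1=O(h^2)$ and $r(g)^2\le r(G)^2+O(h)$,
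$$D_h(g)\le\int pF(q_0/p)+(a+\eta)h^{-2}\,\mathbb E\,r(G(Z))^2+o(1).$$
Apply (6) and (7), and let $\eta\to0$. This proves the upper bound.

Finally, the weights of nearly optimal generators lie in a compact simplex. By appendix B.3 and the upper bound, each of their limit points has energy at most $\inf\mathcal E_\lambda$, and the optimal losses converge to this value. ∎

### B.5 The Threshold (Theorem 4.2)

A curve between two modes must cross the ball of radius $\Delta/2$ around each of them. Hence $c_{ij}\ge2\int_0^{\Delta/2}t^2dt=\Delta^3/12$. For a closest pair, the straight segment gives equality. Each interface borders two cells, so isoperimetry yields
$$P(w)\ge\frac{\Delta^3}{24}\sum_iI(w_i).\tag{8}$$

Thus $P$ vanishes exactly at the single-mode vectors. Define
$$\frac1{\lambda_c}=\sup_{w:\,P(w)>0}\frac{D_\star-D(w)}{P(w)}.$$
Both assertions about minimizers follow from this definition. Lemma B.1 gives $D_\star-D(w)\le b_N\sum_iI(w_i)$. With (8), this proves $\lambda_c\ge\Delta^3/(24b_N)$.

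For the other bound, put weights $1-1/N$ and $1/N$ on a closest pair. A half-space partition gives
$$P(w)\le\frac{\Delta^3}{12}I(1/N)\le\frac{\Delta^3b_N}{12N}.$$
Using $(1+1/N)^N\ge9/4$ and $N+1\ge3(N/2)^{2/3}$, we get
$$N\big(D_\star-D(w)\big)=\log\frac{(N+1)(1+1/N)^N}4\ge\log\frac{9(N+1)}{16}\ge\frac23\log N=\frac{b_N^2}3.$$
Hence $1/\lambda_c\ge4b_N/\Delta^3$. ∎

### B.6 The Criterion for Collapse (Theorem 4.3)

Suppose that $B<\infty$. Then $F(0)-F(Nv)\le CI(v)$ on $[0,1/2]$. Let $w_1$ be the largest weight, and let $e_1$ be the corresponding single-mode vector. The function $F$ is Lipschitz on $[1,N]$, and $1-w_1\le2\sum_{i>1}I(w_i)$ by (1). So
$$D(e_1)-D(w)\le C'\sum_{i>1}I(w_i).$$
By (8), for small $\lambda$ every $w$ with $P(w)>0$ has larger energy than $e_1$.

Suppose that $B=\infty$ and $w_j=0$. Take a partition whose cost is within $\varepsilon$ of $P(w)$. Reassign a half-space of measure $\varepsilon$ to mode $j$, and call the new weights $w'$. The cost grows by at most $I(\varepsilon)\max_{i,k}c_{ik}$. The positive weights move by at most $\varepsilon$, and $F$ is locally Lipschitz on $(0,\infty)$. The other zero weights do not change. Therefore
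$$\mathcal E_\lambda(w')-\mathcal E_\lambda(w)\le\frac{F(N\varepsilon)-F(0)}N+O\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big).$$
This is negative for suitable small $\varepsilon$, so $w$ is not a minimizer. ∎

### B.7 Halving (Theorem 5.1)

**Reduction to finite dimensions.** For the cube, $r(x)^2=\sum_k(|x^{(k)}|-1)^2$, where $x^{(k)}$ is the $k$th coordinate. A curve between two modes therefore pays at least $\int_{-1}^1(1-|t|)^2dt=2/3$ for each coordinate in which they differ.

Put $p_k=w\{x^{(k)}=-1\}$, $t_k=1-2p_k$ and $J(t)=\sqrt{2\pi}\,I(\frac{1+t}2)$. Put also $\tau=2/(3\lambda)$ and $\kappa=\tau/\sqrt{2\pi}$. Apply isoperimetry to the union of the cells with $x^{(k)}=-1$, for each $k$. This gives
$$\mathcal E_\lambda(w)\ge Q_\kappa(w):=D(w)+\tau\sum_kI(p_k)=D(w)+\kappa\sum_kJ(t_k).$$
Equality holds for product laws, by partitioning with hyperplanes orthogonal to distinct coordinate axes. In particular, the uniform law on a face of codimension $j$ has energy $\Phi_j+\kappa(n-j)$. It suffices to prove the theorem for $Q_\kappa$.

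**Lemma B.2.** *Let $1\le j\le\min(3,n)$, and let $w$ be supported on a face of codimension $j-1$. Then*
$$Q_{\kappa_j}(w)\ge\Phi_{j-1}+\kappa_j(n-j+1).$$
*Equality requires $t_k\in\{0,\pm1\}$ for all $k$.*

*Proof.* Let $U$ be uniform on the face. Put $b=1+2^{1-j}$ and $\nu=(w+(b-1)U)/b$. Substitution gives
$$D(w)=\Phi_{j-1}+b\,\mathrm{KL}(\nu\|U).$$
Let $e(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$. Subadditivity of entropy bounds $\mathrm{KL}(\nu\|U)$ below by $\sum e(t_k/b)$, summed over the free coordinates of the face. Taking $w$ uniform on a facet of that face shows that $b\,e(1/b)=\kappa_j$.

It remains to show that the even function
$$H(t)=b\,e(t/b)-\kappa_j(1-J(t))$$
is positive on $(0,1)$. We have $H(0)=H'(0)=H(1)=0$. Since $J''=-\pi/(2J)$, the sign of $H''(t)$ is that of
$$J(t)-\frac{\pi\kappa_j}2\Big(b-\frac{t^2}b\Big).$$
This expression is strictly decreasing, because $J'(t)\le-\pi t/2$ and $\kappa_j/b<1/2$. It is positive at $0$, because $b\kappa_j<0.58<2/\pi$, and it is negative at $1$. So $H$ is first strictly convex and then strictly concave. Its boundary values now force $H>0$ on $(0,1)$. ∎

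Call coordinate $k$ *active* if $0<p_k<1$.

**Lemma B.3.** *Let $n=3$, and let $w$ minimize $Q_\kappa$. If $\kappa\ge\kappa_2$, at most two coordinates are active. If $\kappa\ge\kappa_3$, at most one is active.*

*Proof.* Put $\nu_x=w_x+1/8$ on the support of $w$. For disjoint nonempty subsets $S,T$ of the support, perturb $w$ in the direction $\nu\mathbf 1_S/\nu(S)-\nu\mathbf 1_T/\nu(T)$. Inactive marginals do not change, and the second derivative of $Q_\kappa$ must be nonnegative. Since $\psi''(w_x)=1/\nu_x$ and $I''=-1/I$,
$$\frac1{\nu(S)}+\frac1{\nu(T)}\ge\sum_k\frac\tau{I(p_k)}.\tag{9}$$
The sum may be taken over any set of coordinates that are constant on $S$ and take the opposite value on $T$. Assume that $\kappa\ge\kappa_2$, so that $\tau>0.91$.

*Any two active coordinates take all four sign patterns.* Otherwise, by symmetry, coordinates $1$ and $2$ are active and never both negative. Let $S$ and $T$ be the parts of the support where $x^{(1)}=-1$ and $x^{(2)}=-1$, respectively. Then (9) gives
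$$\frac1{p_1+1/8}+\frac1{p_2+1/8}\ge\frac\tau{I(p_1)}+\frac\tau{I(p_2)}.$$
This is impossible, since (1) gives, for every $v=\frac12-s\in[0,1]$,
$$\tau(v+\tfrac18)-I(v)\ge0.16975-0.91s+1.25s^2>0.$$

*Three coordinates cannot all be active.* If they were, $Q_\kappa$ would be differentiable at $w$ on the simplex. The first-order conditions would read $\log(1+8w_x)=\max\{A(x),0\}$ for an affine function $A$. Flip signs so that $A$ is nondecreasing in each coordinate. The support is then closed under raising coordinates. By the previous paragraph, it contains every vertex except possibly $(-1,-1,-1)$.

Split the support by its first coordinate, and write $p_1=\frac12-s$. The two parts have $\nu$-masses at least $\frac78-s$ and $1+s$. So (9) gives
$$I(p_1)\ge\frac{0.91}{15}(7-s-8s^2).$$
The right side exceeds $0.399-1.25s^2$ by at least $0.025-0.061|s|+0.76s^2>0$. This contradicts (1).

*The case $\kappa\ge\kappa_3$.* Now $\tau>1.15$. If two coordinates are active, the support is a whole square. Split it by an active coordinate, with marginal $\frac12-s$. The $\nu$-masses are $\frac34\mp s$, so (9) gives
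$$I(\tfrac12-s)\ge1.15\big(\tfrac38-\tfrac23s^2\big)>0.43-0.77s^2.$$
This again contradicts (1). ∎

**Conclusion.** Let $j=1$ with $n$ arbitrary, or let $j\in\{2,3\}$ with $n=3$. The lemmas give two facts at $\kappa=\kappa_j$:

- the uniform laws on faces of codimension $j-1$ and $j$ are minimizers;
- every minimizer has all $t_k\in\{0,\pm1\}$.

At $\kappa_0:=0$, the uniform law on the cube is a minimizer.

Now let $w$ minimize $Q_\kappa$, with $\kappa_{j-1}<\kappa<\kappa_j$. The affine function
$$\kappa'\mapsto Q_{\kappa'}(w)-\Phi_{j-1}-\kappa'(n-j+1)$$
is nonnegative at both ends of this interval and nonpositive at $\kappa$. It therefore vanishes identically. So $w$ also minimizes $Q_{\kappa_j}$, and
$$D(w)=\Phi_{j-1},\qquad\sum_kJ(t_k)=n-j+1.$$
Exactly $j-1$ of the $t_k$ thus equal $\pm1$. Strict convexity of $D$ makes $w$ uniform on the corresponding face.

For $n=3$ and $\kappa>\kappa_3$, we have $Q_\kappa(w)\ge\Phi_3+(\kappa-\kappa_3)\sum_kJ(t_k)$, so only vertices minimize. For any $n$ and $\kappa>\kappa_1$, a facet has smaller energy than the whole cube. ∎

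## C Discussions

Our results concern the population objective with an optimal discriminator, and we report no experiments. The halvings in theorem 5.1 occur as the steepness budget decreases. We do not prove that a training trajectory passes through them, or that this mechanism caused the collapse recorded in [3P]. Only theorem 3.1 applies at a specified bandwidth. The exact constants refer to the Lipschitz constant and not to the entrywise steepness $\mathcal S$.

Exact halving does not continue in all dimensions. For $j=6$, the proof of lemma B.2 has $b\kappa_6\approx0.654>2/\pi$, so $H''(0)<0$. The numbers $\kappa_j=b\,e(1/b)$ increase with $j$, so at $\kappa=\kappa_6$ the best faces have codimensions $5$ and $6$. Slightly biasing one free coordinate of a face of codimension $5$ gives a product law of lower energy. For $n\ge6$, some budgets therefore have no optimum that is uniform on a face. We leave the full phase diagrams for $n=4$ and $n=5$ open.
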